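# A Necessary and Sufficient Optimality Condition for Nonconvex Integrals of One Partial Derivative over Convex Functions of Several Variables

Claude

*Autonomous unpublished manuscript*

We minimize $u\mapsto\int_\Omega f(y,\partial_tu)\,dy\,dt$ over the convex functions lying between two Lipschitz convex obstacles with the same boundary values, on a bounded convex domain of any dimension. The integrand is bounded and uniformly continuous in its last argument, but need not be convex or concave. A partial Legendre transform makes the problem linear. We deduce a necessary and sufficient condition for global optimality, with a multiplier that inherits the modulus of continuity of $f$ in that argument. This extends a one-dimensional theorem of Carlier.

Keywords: Convexity constraint, partial Legendre transform, ironing, sweeping, duality

## 1. Introduction

Let $\Omega\subset\mathbb R^n\times\mathbb R$, $n\ge0$, be a nonempty bounded open convex set, with points $(y,t)$, and let $\omega$ be its projection on $\mathbb R^n$. Let $\underline u\le\overline u$ be finite convex functions on $\overline\Omega$ that agree on $\partial\Omega$, and let $\underline u$ be $R$-Lipschitz. Our problem is

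$$\inf_{u\in\mathcal A}J(u):=\int_\Omega f(y,\partial_tu(y,t))\,dy\,dt,\tag{1}$$

where

$$\mathcal A:=\{u:\overline\Omega\to\mathbb R\ :\ u\text{ is convex in }(y,t),\ \underline u\le u\le\overline u\}.\tag{2}$$

The problem with a single obstacle corresponds to the largest possible $\overline u$. We assume that $f:\omega\times\mathbb R\to\mathbb R$ is bounded and Borel, and that

$$|f(y,p)-f(y,q)|\le\theta(|p-q|)\tag{3}$$

for a continuous, concave, nondecreasing $\theta$ with $\theta(0)=0$. Only slopes in $I:=[-R,R]$ occur. Every continuous function on $\overline\omega\times I$ is therefore allowed, after extension by constants in $p$.

Carlier [4] treated the case $n=0$ with one obstacle. He showed that the laws of $\dot u$ form a convex set described by the convex order, and characterized the minimizers by a concave minorant of $f$. The same linear program has since been studied in information design [5, 7, 10]. For two obstacles on the line, Herrmann and Stebegg [9] prove dual attainment for Borel integrands on irreducible components, with multipliers integrated in a generalized sense. Augias and Uhe [1] give extreme points and sufficient optimality conditions. The program over measures also has a multidimensional version [6, 18], but that version no longer describes gradients of convex functions above an obstacle (see Proposition 5.3).

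For convex functions of several variables, optimality conditions for convex functionals are due to Rochet and Choné [16] and Lions [13]. Lachand-Robert and Peletier treated convex and concave integrands [11], and found necessary conditions for nonconvex ones [12].

We characterize the global minimizers of (1) in every dimension, with no smoothness or strict convexity of the obstacles and no constraint qualification. To our knowledge, no such characterization was available for $n\ge1$. Joint convexity couples the lines $y=\text{const}$, so (1) does not split into one-dimensional problems. The dependence on a single partial derivative is essential to our method, and Newton's problem of least resistance is not covered.

Several ingredients are classical. Partial conjugation is in [17, §33], and averaging partial conjugates amounts to McMullen's fibre combination of epigraphs [14]. Ironing goes back to Myerson [15], and the use of sweeping as a multiplier comes from [16]. The main new step is Lemma 2.5. It shows that convexity of the transform in the slope variable can be dropped, provided $f$ is replaced by a suitable minorant that is just as regular in that variable.

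Section 2 contains the linear reformulation. The optimality condition is proved in Section 3, and the dual problem is identified in Section 4. Section 5 gives some consequences and two examples.

## 2. Reformulating the problem

For $y\in\omega$, the section of $\Omega$ is an interval $(a(y),b(y))$. If $n=0$, then $\omega$ is a point of unit mass. We write $\sigma^\pm$ for the positive and negative parts of a measure $\sigma$.

Let $\mathcal D$ be the space of Borel functions $v$ on $\omega\times\mathbb R$, continuous in $p$, such that each $v_{pp}(y,\cdot)$ is a measure and
$$[v]:=\sup_y|v_{pp}(y,\cdot)|(\mathbb R)<\infty.$$
Then $v_{pp}$ is a finite measure on $\omega\times\mathbb R$. For bounded Borel $\varphi$ we put
$$\langle\varphi,v\rangle:=\int\varphi\,dv_{pp}.$$

If $g$ is continuous in $p$ with at most linear growth, $g^\varepsilon$ denotes its convolution in $p$ with $e^{-|p|/\varepsilon}/(2\varepsilon)$. Thus
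$$\varepsilon^2g^\varepsilon_{pp}=g^\varepsilon-g.\tag{4}$$
By Jensen's inequality, $g^\varepsilon\ge g$ if $g$ is convex in $p$, and $|g^\varepsilon-g|\le\theta(\varepsilon)$ if $g$ satisfies (3).

We use two standard facts.

* A continuous function on an interval is convex if it has a local supporting line from below at every point.
* (Minimax theorem [8].) Let $X$ be compact and convex, and let $Y$ be convex. If $\Phi:X\times Y\to\mathbb R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$.

### 2.1. Preliminaries

**Lemma 2.1.** *Every $u\in\mathcal A$ is $R$-Lipschitz on $\overline\Omega$, and (1) has a solution.*

*Proof.* Let $\xi\ne0$ be a subgradient of $u$ at $x\in\Omega$. Let $x'$ be the point where the ray from $x$ in direction $\xi$ meets $\partial\Omega$. Then
$$|\xi||x'-x|\le u(x')-u(x)\le\underline u(x')-\underline u(x)\le R|x'-x|.$$
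So $u$ is $R$-Lipschitz in $\Omega$. Its limit at a boundary point is at least $\underline u$, and at most $u=\underline u$ by convexity. This proves the first claim.

By Ascoli's theorem, $\mathcal A$ is compact for uniform convergence. Along a convergent sequence of convex functions the gradients converge a.e., so $J$ is continuous by dominated convergence. □

**Lemma 2.2.** *Let $h:\mathbb R\to\mathbb R$ be continuous with compact support, with $h''$ a finite measure. Let $\psi$ be continuous on $\mathbb R$ and convex on each component of $\{h>0\}$. Then $(h_+)''$ is a finite measure and $\int\psi\,d(h_+)''\ge0$.*

*Proof.* Write $h=h_1-h_2$ with $h_i$ convex and $h_i''$ finite. For $\eta>0$, the function
$$k_\eta:=(h-\eta)_+=\max(h_1-\eta,h_2)-h_2$$
satisfies $k_\eta''\ge-h_2''$. Since $k_\eta''$ has total mass zero, its total variation is at most $2h_2''(\mathbb R)$. Hence $k_\eta''\to(h_+)''$ weakly as $\eta\to0$.

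The function $k_\eta\ge0$ has compact support in $\{h>0\}$, where $\psi''\ge0$. So $\int\psi\,dk_\eta''\ge0$, and we let $\eta\to0$. □

### 2.2. A linear programming formulation

For $u\in\mathcal A$ and $(y,p)\in\overline\omega\times\mathbb R$, set
$$u^\star(y,p):=\max\{pt-u(y,t):(y,t)\in\overline\Omega\},\qquad w_0:=\overline u^\star,\quad w_1:=\underline u^\star .$$
The function $u^\star$ is upper semicontinuous. It is convex in $p$, and Lipschitz in $p$ uniformly in $y$. As a partial maximum of a concave function, it is concave in $y$. In particular it is continuous on $\omega\times\mathbb R$.

We have $w_0\le u^\star\le w_1$. Equality holds for $|p|\ge R$, because the maximum is then attained on $\partial\Omega$. If $n\geq1$, Lemma 2.1 also gives $w_1-w_0\le2R\operatorname{dist}(y,\partial\omega)$. Thus $w_1-w_0$ is continuous on $\overline\omega\times\mathbb R$ and vanishes for $y\in\partial\omega$.

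Define two convex sets of functions on $\omega\times\mathbb R$:
$$\mathcal V:=\{v\in\mathcal D:\ w_0\le v\le w_1,\ v\text{ concave in }y\},\qquad\mathcal W:=\{v\in\mathcal V:\ v\text{ convex in }p\}.$$
Their elements are concave in $y$ and uniformly Lipschitz in $p$, hence continuous. A Borel function between $w_0$ and $w_1$ that is convex in $p$ automatically lies in $\mathcal D$, since its slopes run from $a(y)$ to $b(y)$.

Let $\nu_u$ be the image of Lebesgue measure on $\Omega$ under $(y,t)\mapsto(y,\partial_tu)$.

**Proposition 2.3.** *The map $u\mapsto u^\star$ is a bijection from $\mathcal A$ onto $\mathcal W$, and $u^\star_{pp}=\nu_u$. Hence $J(u)=\langle f,u^\star\rangle$, and (1) is equivalent to the linear program $\inf_{w\in\mathcal W}\langle f,w\rangle$.*

*Proof.* We have seen that $u^\star\in\mathcal W$. Biconjugation on each section gives injectivity.

Given $w\in\mathcal W$, put $u(y,t):=\sup_p(pt-w(y,p))$. This is a supremum of convex functions of $(y,t)$. Conjugating $w_0\le w\le w_1$ shows that $\underline u\le u\le\overline u$ for $t\in[a(y),b(y)]$, and that $u=+\infty$ for other $t$. So $u|_\Omega$ extends continuously to an element of $\mathcal A$, and biconjugation gives $u^\star=w$.

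Finally, the right derivative of $u^\star(y,\cdot)$ at $p$ is the largest maximizer in its definition, namely
$$\tau_u(y,p)=a(y)+|\{t\in(a(y),b(y)):\partial_tu(y,t)\le p\}|.\tag{5}$$
Differentiating in $p$ gives $u^\star_{pp}=\nu_u$. □

The next lemma lets us smooth in $p$ while respecting the obstacles.

**Lemma 2.4.** *Let $g:\omega\times\mathbb R\to\mathbb R$ be concave in $y$ and continuous in $p$, with $w_0\le g\le w_1$. Put $e:=(g^\varepsilon-w_1)_+$. Then $e\in\mathcal D$ and $g^\varepsilon-e=\min(g^\varepsilon,w_1)\in\mathcal V$. For every bounded Borel $\varphi$ satisfying (3),*
$$|\langle\varphi,e\rangle|\le3|\Omega|\theta(\varepsilon).$$

*Proof.* Where $g^\varepsilon>w_1$, (4) gives $g^\varepsilon_{pp}>0$. At any other point, a supporting line of $w_1(y,\cdot)$ supports $\max(g^\varepsilon,w_1)=w_1+e$. So $w_1+e$ is convex in $p$. Moreover
$$0\le e\le w_1^\varepsilon-w_1=\varepsilon^2(w_1^\varepsilon)_{pp}.$$
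The right-hand side tends to $0$ as $|p|\to\infty$, and its integral over $\omega\times\mathbb R$ is $\varepsilon^2|\Omega|$. Therefore $w_1+e$ and $w_1$ have the same slopes at infinity. It follows that $e_p\to0$ there and that $|e_{pp}(y,\cdot)|(\mathbb R)\le2(b(y)-a(y))$.

Integrating by parts and using $|\varphi^\varepsilon_{pp}|\le\theta(\varepsilon)/\varepsilon^2$, we get
$$|\langle\varphi,e\rangle|\le|\langle\varphi-\varphi^\varepsilon,e\rangle|+\Big|\iint\varphi^\varepsilon_{pp}\,e\,dp\,dy\Big|\le3|\Omega|\theta(\varepsilon).$$

Since $w_1-g$ is bounded and vanishes for $p\notin I$, (4) shows that $g^\varepsilon=w_1^\varepsilon-(w_1-g)^\varepsilon$ lies in $\mathcal D$. So does $\min(g^\varepsilon,w_1)=g^\varepsilon-e$. This function is concave in $y$, and it is at least $w_0$ because $g^\varepsilon\ge w_0^\varepsilon\ge w_0$. □

### 2.3. Ironing and sweeping

Let $\mathcal K$ be the set of Borel functions $\varphi$ on $\omega\times\mathbb R$ such that
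$$\inf f\le\varphi\le f,\qquad|\varphi(y,p)-\varphi(y,q)|\le\theta(|p-q|).$$
When $f\in\mathcal D$, we require in addition that $\varphi\in\mathcal D$ and $[\varphi]\le[f]$.

**Lemma 2.5.** *Let $v\in\mathcal V$, and let $\check v$ be its convex envelope with respect to $p$. Then $\check v\in\mathcal W$, and there is $\psi\in\mathcal K$ with $\langle\psi,v\rangle\ge\langle f,\check v\rangle$.*

*Proof.* The function $\check v(\cdot,p)$ is the infimum of the concave functions $\lambda v(\cdot,p_1)+(1-\lambda)v(\cdot,p_2)$ over $\lambda\in[0,1]$ and $\lambda p_1+(1-\lambda)p_2=p$. It is therefore concave. Also $w_0\le\check v\le v\le w_1$. Hence $\check v\in\mathcal W$, and $U:=\{\check v<v\}$ is an open subset of $\omega\times(-R,R)$.

Fix $y$, write $g:=f(y,\cdot)$, and let $U_y$ be the section of $U$. Outside $U_y$ put $\psi:=g$. On each component $(c,d)$ of $U_y$, let $\psi$ be the convex envelope of $g|_{[c,d]}$, which agrees with $g$ at $c$ and $d$. Then $\inf f\le\psi\le g$.

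The function $\psi$ is Borel in $(y,p)$. Indeed, $\psi(y,p)$ is the infimum of $f(y,p)$ and of the values at $p$ of the chords of $f(y,\cdot)$ over rational intervals $[c',d']\ni p$ with $\{y\}\times[c',d']\subset U$.

To check the modulus, we show that $\psi(q)\ge\psi(p)-\theta(|q-p|)$ for all $p,q$. By (3), the function $\ell(r):=\psi(p)-\theta(|r-p|)$ lies below $g$. There are three cases.

* If $q\notin U_y$, then $\psi(q)=g(q)\ge\ell(q)$.
* If $q$ lies in a component $(c,d)$ not containing $p$, then $\ell$ is convex on $[c,d]$. Hence $\ell\le\psi$ there.
* Suppose $p,q$ lie in the same component $(c,d)$. If $p<q$, convexity and the previous case give $\psi(q)-\psi(p)\ge\psi(c+q-p)-\psi(c)\ge-\theta(q-p)$. If $p>q$, argue in the same way from $d$.

Suppose that $f\in\mathcal D$, and take a convex $F$ with $F''=(g'')^+$. At a point where $\psi=g$, a supporting line of the concave function $g-F$ supports $\psi-F$ from above. Near a point where $\psi<g$, the function $\psi$ is affine. So $\psi-F$ is concave, that is, $\psi''\le(g'')^+$. Since $\psi$ and $g$ are bounded, $\psi''$ and $g''$ have total mass zero. Therefore
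$$|\psi''|(\mathbb R)\le2(g'')^+(\mathbb R)=|g''|(\mathbb R).$$
In all cases $\psi\in\mathcal K$.

Lemma 2.2 with $h=(v-\check v)(y,\cdot)$, integrated in $y$, gives $\langle\psi,v\rangle\ge\langle\psi,\check v\rangle$. The measure $\check v_{pp}$ vanishes on $U$, and $\psi=f$ outside $U$. Hence $\langle\psi,\check v\rangle=\langle f,\check v\rangle$. □

Let $\mu\geq0$ be a finite measure on $\omega\times I$. A *sweeping* of $\mu$ is a measure on $Q:=\overline\omega\times I$ of the form
$$\rho=\int T_{y,p}\otimes\delta_p\;d\mu(y,p),$$
where $(T_{y,p})$ is a Borel family of probability measures on $\overline\omega$ and $T_{y,p}$ has barycentre $y$. Thus mass is spread in $y$ while $p$ stays fixed.

Extend each $v\in\mathcal V$ by $w_0=w_1$ for $y\in\partial\omega$. An affine majorant of $v(\cdot,p)$ on $\omega$ majorizes the concave function $w_0(\cdot,p)$ on $\overline\omega$, so it majorizes the extension. Applying this to supporting affine functions gives
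$$\int v\,d\rho\le\int v\,d\mu.\tag{6}$$

Let $w\in\mathcal W$, let $\sigma$ be a finite signed measure on $\omega\times I$, and let $\rho$ be a sweeping of $\sigma^+$. We define
$$\Delta_w(\sigma,\rho):=\int w\,d(\sigma^+-\rho)+\int(w-w_0)\,d(\rho-\sigma^-)^++\int(w_1-w)\,d(\rho-\sigma^-)^-.\tag{7}$$
All three terms are nonnegative. Put $\Delta_w(\sigma):=\inf_\rho\Delta_w(\sigma,\rho)$.

**Lemma 2.6.** *This infimum is attained, and $\Delta_w(\sigma)=\sup_{v\in\mathcal V}\int(w-v)\,d\sigma$.*

*Proof.* For $v\in\mathcal V$ and any sweeping $\rho$ of $\sigma^+$, (6) gives
$$\int(w-v)\,d\sigma\le\int w\,d(\sigma^+-\rho)+\int(w-v)\,d(\rho-\sigma^-)\le\Delta_w(\sigma,\rho).$$

For the reverse inequality, note that the sweepings of $\sigma^+$ form a convex, weakly compact set. Indeed, they are the $(y',p)$-marginals of the measures $\pi\geq0$ on $Q\times\overline\omega$ that have first marginal $\sigma^+$ and satisfy $\int\zeta(y,p)(y'-y)\,d\pi=0$ for all $\zeta\in C(Q)$.

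Let $\mathcal G$ be the convex set of functions $g=w_1-\chi(w_1-w_0)$ with $\chi\in C(Q,[0,1])$. Each is bounded and upper semicontinuous, and is continuous in $p$ uniformly in $y$. For every $\rho$,
$$\inf_{g\in\mathcal G}\int g\,d(\rho-\sigma^-)=\int w_0\,d(\rho-\sigma^-)^+-\int w_1\,d(\rho-\sigma^-)^-=\int w\,d\sigma-\Delta_w(\sigma,\rho).$$
By the minimax theorem, $\Delta_w(\sigma)$ is attained and
$$\int w\,d\sigma-\Delta_w(\sigma)=\inf_{g\in\mathcal G}\max_\rho\int g\,d(\rho-\sigma^-).\tag{8}$$

Fix $g\in\mathcal G$. Let $\hat g(y,p)$ be the maximum of $\int g(\cdot,p)\,dT$ over probability measures $T$ on $\overline\omega$ with barycentre $y$. An upper semicontinuous function on a closed subset of a product of two compact metric spaces admits a Borel selection of maximizers over the sections [2, Proposition 7.33]. So some sweeping satisfies $\int g\,d\rho=\int\hat g\,d\sigma^+$. Since $g\le\hat g$, the maximum in (8) is at least $\int\hat g\,d\sigma$.

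On $\omega\times I$, the function $\hat g$ is concave in $y$, continuous in $p$, and lies between $w_0$ and $w_1$. Extend it by $w_1$ for $p\notin I$. By Lemma 2.4, the functions $\min(\hat g^\varepsilon,w_1)$ belong to $\mathcal V$, and they converge boundedly to $\hat g$ on $\omega\times I$. Hence the right-hand side of (8) is at least $\inf_{v\in\mathcal V}\int v\,d\sigma$. □

## 3. The necessary and sufficient condition

From now on, a second derivative used as the measure $\sigma$ is understood to be restricted to $\omega\times(-R,R)$.

**Theorem 3.1.** *Under the assumptions of Section 1, let $u\in\mathcal A$ and $w:=u^\star$. Then $u$ solves (1) if and only if there is $\varphi\in\mathcal K$ such that*
$$\varphi(y,\partial_tu)=f(y,\partial_tu)\quad\text{a.e. in }\Omega\tag{9}$$
*and*
$$\langle\varphi,v\rangle\ge\langle\varphi,w\rangle\quad\text{for all }v\in\mathcal V.\tag{10}$$
*For $\varphi\in\mathcal K$, condition (10) is equivalent to $\lim_{\varepsilon\to0}\Delta_w(\varphi^\varepsilon_{pp})=0$.*

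*If moreover $\varphi\in\mathcal D$, which is automatic when $f\in\mathcal D$, put $\sigma:=\varphi_{pp}$. Then (10) is equivalent to the existence of a sweeping $\rho$ of $\sigma^+$ such that*
$$\int w\,d\rho=\int w\,d\sigma^+,\qquad\rho\le\sigma^-\text{ on }\{w>w_0\},\qquad\rho\ge\sigma^-\text{ on }\{w<w_1\}.\tag{11}$$

*Proof.* Suppose that (9) and (10) hold. By Proposition 2.3, every $\tilde u\in\mathcal A$ satisfies
$$J(\tilde u)\ge\langle\varphi,\tilde u^\star\rangle\ge\langle\varphi,w\rangle=J(u).$$
So $u$ is a solution.

For the converse, view $\mathcal K$ as a bounded convex subset of $L^\infty(\omega\times\mathbb R)$. This identifies functions that agree for a.e. $y$, which does not affect $\langle\varphi,v\rangle$.

If a sequence in $\mathcal K$ converges weak-star, suitable convex combinations converge a.e. By equicontinuity, for a.e. $y$ they converge at every $p$. The conditions defining $\mathcal K$ pass to such limits, and for the remaining $y$ we take the limit to be $f$. As the weak-star topology is metrizable on bounded sets, $\mathcal K$ is weak-star compact.

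For $v\in\mathcal V$, the map $\varphi\mapsto\langle\varphi^\varepsilon,v\rangle=\iint\varphi\,v^\varepsilon_{pp}$ is weak-star continuous, because $v^\varepsilon_{pp}\in L^1$. Since $|\varphi^\varepsilon-\varphi|\le\theta(\varepsilon)$, these maps converge uniformly on $\mathcal K$ to $\varphi\mapsto\langle\varphi,v\rangle$, which is thus continuous.

The minimax theorem, Lemma 2.5 and Proposition 2.3 now give
$$\max_{\varphi\in\mathcal K}\inf_{v\in\mathcal V}\langle\varphi,v\rangle=\inf_{v\in\mathcal V}\max_{\varphi\in\mathcal K}\langle\varphi,v\rangle\ge\inf_{v\in\mathcal V}\langle f,\check v\rangle=\min_{\mathcal A}J.\tag{12}$$
On the other hand, every $\varphi\in\mathcal K$ satisfies
$$\inf_{v\in\mathcal V}\langle\varphi,v\rangle\le\langle\varphi,w\rangle=\int\varphi\,d\nu_u\le J(u).\tag{13}$$
If $u$ is a solution and $\varphi$ is a maximizer in (12), both inequalities in (13) are equalities. The first is (10), and the second is (9).

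It remains to prove the equivalent forms of (10). Put $\Gamma(\varphi):=\sup_{v\in\mathcal V}\langle\varphi,w-v\rangle\in[0,\infty]$, so that (10) reads $\Gamma(\varphi)=0$. Recall that $w-v$ vanishes for $|p|\ge R$. If $\varphi\in\mathcal D$, integration by parts and Lemma 2.6 give
$$\Gamma(\varphi)=\min_\rho\Delta_w(\varphi_{pp},\rho).$$
The three terms of (7) vanish exactly when (11) holds.

For general $\varphi\in\mathcal K$, the same argument gives $\Gamma(\varphi^\varepsilon)=\Delta_w(\varphi^\varepsilon_{pp})$. Uniform convergence of $\varphi^\varepsilon$ implies $\Gamma(\varphi)\le\liminf\Gamma(\varphi^\varepsilon)$. Conversely, for $v\in\mathcal V$, Lemma 2.4 with $g=v$ yields
$$\langle\varphi^\varepsilon,w-v\rangle=\langle\varphi^\varepsilon-\varphi,w\rangle+\langle\varphi,w-(v^\varepsilon-e)\rangle-\langle\varphi,e\rangle\le\Gamma(\varphi)+4|\Omega|\theta(\varepsilon).$$
Consequently
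$$\lim_{\varepsilon\to0}\Delta_w(\varphi^\varepsilon_{pp})=\sup_{v\in\mathcal V}\langle\varphi,w-v\rangle,\tag{14}$$
which completes the proof. □

**Remark.** Any integrand of class $C^2$ on $Q$ lies in $\mathcal D$, so (9) and (11) characterize its minimizers. The proof also shows that these two conditions are sufficient for any bounded $\varphi\in\mathcal D$ with $\varphi\le f$.

In one variable there is nothing to sweep, and the condition becomes local.

**Corollary 3.2.** *Let $n=0$, $u\in\mathcal A$ and $w=u^\star$. Then $u$ solves (1) if and only if some $\varphi\in\mathcal K$ satisfies (9), is concave on each component of $\{w>w_0\}$, and is convex on each component of $\{w<w_1\}$.*

*Proof.* Test (10) with $w+\zeta$ and with $w-\zeta$, where $\zeta\ge0$ is small, smooth, and compactly supported in $\{w<w_1\}$ and $\{w>w_0\}$ respectively. This gives the two sign conditions on $\varphi''$.

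Conversely, let $v\in\mathcal V$ and $h:=v-w$. Lemma 2.2, applied to $(h,\varphi)$ and to $(-h,-\varphi)$, gives $\int\varphi\,dh''\ge0$. This is (10). □

**Remark.** Let us recover the multiplier of [4, Theorem 3.1]. Take $\Omega=(0,1)$, $\overline u=0$ and $\underline u\not\equiv0$, with end slopes $\alpha<0<\beta$. Then $\{w_1>w_0\}=(\alpha,\beta)$.

If a solution $u\not\equiv0$ has end slopes $\alpha',\beta'$, then $\varphi$ is concave on $\{w>w_0\}=(\alpha',\beta')$. If $\alpha<\alpha'$, then for small $\eta>0$ it is convex on $(\alpha,\alpha'+\eta)$, hence affine on $(\alpha',\alpha'+\eta)$. Prolonging this affine piece down to $\alpha$ can only lower $\varphi$. Do the same at $\beta'$. If instead $u\equiv0$, then $\varphi$ is convex on $(\alpha,\beta)$, and we replace it by a supporting line at $0$.

In both cases we obtain a concave $\varphi\le f$, continuous on the closed interval $[\alpha,\beta]$, that satisfies (9) and is affine on each component of $\{w<w_1\}$. Lemma 2.2 with $h=w_1-w$ and $\psi=\pm\varphi$ gives $\int f\,d\nu_u=\int\varphi\,d\nu_{\underline u}$. This is Carlier's condition.

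The theorem also covers integrands that depend on $t$, under a single-crossing assumption.

**Corollary 3.3.** *Let $L(y,t,p)$ be of class $C^2$ on $\mathbb R^{n+2}$, with $L_{tp}\le0$ on $\Omega\times I$. For $u\in\mathcal A$ and $p\in I$, put*
$$f_u(y,p):=\int_{-R}^pL_p(y,\tau_u(y,q),q)\,dq.$$
*Then $u$ minimizes $\int_\Omega L(y,t,\partial_tu)$ over $\mathcal A$ if and only if, with $f=f_u$, conditions (9) and (11) hold for some $\varphi\in\mathcal K$ and some sweeping $\rho$.*

*Proof.* By (5) and Fubini's theorem, the functional at $\tilde u\in\mathcal A$ equals a constant plus
$$\int_\omega\int_I\int_{\tau_{\tilde u}(y,q)}^{b(y)}L_p(y,t,q)\,dt\,dq\,dy.$$
This expression is convex in $\tau_{\tilde u}$ because $L_{tp}\le0$. The functions $\tau_{\tilde u}$ form a convex set by Proposition 2.3. So $u$ is a minimizer if and only if
$$\int_\omega\int_IL_p(y,\tau_u,q)(\tau_u-\tau_{\tilde u})\,dq\,dy\ge0\quad\text{for all }\tilde u\in\mathcal A.$$
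The left-hand side is $\langle f_u,\tilde u^\star-u^\star\rangle$. Since $\tau_u$ is bounded and monotone in $q$, the function $f_u$ is uniformly Lipschitz in $p$ and belongs to $\mathcal D$. Theorem 3.1 applies. □

## 4. Duality

The multipliers of Theorem 3.1 are the solutions of a maximization problem. For $\varphi\in\mathcal K$, set
$$D(\varphi):=\int_\Omega\varphi(y,\partial_t\underline u)\,dy\,dt-\lim_{\varepsilon\to0}\Delta_{w_1}(\varphi^\varepsilon_{pp}).$$
For $\varphi\in\mathcal D$ the limit equals $\Delta_{w_1}(\varphi_{pp})$. If such a $\varphi$ is concave in $p$ on $I$, this term vanishes, and for $n=0$ we find the dual functional of [4].

**Proposition 4.1.** *We have $\min_{\mathcal A}J=\max_{\mathcal K}D$. A pair $(u,\varphi)\in\mathcal A\times\mathcal K$ satisfies (9) and (10) if and only if $u$ minimizes $J$ and $\varphi$ maximizes $D$.*

*Proof.* Formula (14) with $w=w_1$ gives $D(\varphi)=\inf_{v\in\mathcal V}\langle\varphi,v\rangle$. The equality of values follows from (12) and (13). A pair is then optimal exactly when both inequalities in (13) are equalities. □

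In particular, a single multiplier certifies all solutions of (1).

## 5. Applications and examples

### 5.1. Local minimizers, symmetry and uniqueness

Parts (ii) and (iii) below carry the arguments of [4, Section 5.1] over to several variables. Part (ii) contrasts with the symmetry breaking in Newton's problem [3].

**Proposition 5.1.**

*(i) Every local minimizer of (1) for the uniform norm is a global minimizer.*

*(ii) If $\Omega,\underline u,\overline u$ and $f$ are invariant under a compact group of orthogonal maps of the variable $y$, then (1) has an invariant solution.*

*(iii) For all $f$ in a dense $G_\delta$ subset of $C(Q)$, the solution of (1) is unique.*

*Proof.* The bijection $u\mapsto u^\star$ is an isometry for the uniform norm, and it turns $J$ into a linear function on a convex set. This gives (i). For (ii), average the transform of a solution over the group.

For (iii), the function $f\mapsto\min J$ is concave and Lipschitz on the separable Banach space $C(Q)$. By Mazur's theorem it is Gâteaux differentiable on a dense $G_\delta$ set. For every solution $u$, the measure $\nu_u$ is a supergradient, and $\nu_u$ determines $u$ by Proposition 2.3. □

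### 5.2. Examples

We first solve a two-dimensional version of the cubic example of [4]:
$$\Omega=(-1,1)^2,\qquad\underline u=\max(|y|,|t|)-1,\qquad\overline u=0,\qquad J(u)=\int_\Omega(\partial_tu)^3.\tag{15}$$
The function $\lambda(p):=(1+p)\sqrt{1-2p}$ decreases from $1$ to $0$ on $[0,\frac12]$. So there is a unique $\kappa\in(0,\frac12)$ with
$$2\int_0^\kappa\frac{\sqrt{1-2q}}{1+q}\,dq=\lambda(\kappa).$$
Numerically, $\kappa\approx0.429$. For $p\in[0,\kappa]$ put
$$S(p):=\frac{\lambda(\kappa)}{\lambda(p)},\qquad M(p):=\int_p^\kappa\frac{2\,dq}{(1+q)^2S(q)}.$$
Then $S$ increases to $S(\kappa)=1$, we have $M(0)=1$, and
$$(1+p)(1-2p)S'(p)=3pS(p).\tag{16}$$

**Proposition 5.2.** *A solution of (15) is*
$$u(y,t)=\max\Big\{-1-t,\ \max_{0\le p\le\kappa}\big[p(t-1)-(1+p)M(p)(1-|y|)\big]\Big\}.$$

*Proof.* Write $s:=1-|y|$. For $|p|\le1$ we have $w_0=|p|$ and $w_1=|p|+s(1-|p|)$. Let $P:=0$ if $s\le S(0)$, and $P:=S^{-1}(s)$ otherwise. Define
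$$w(y,p):=(1+p)\min_{p_+\le q\le\kappa}\Big(sM(q)+\frac{2q}{1+q}\Big)-p\quad\text{for }-1\le p\le\kappa,$$
and $w:=|p|$ for other $p$. This function is concave in $y$, and $w\ge w_0$.

The expression being minimized has derivative $2(1+q)^{-2}(1-s/S(q))$, so the minimum is attained at $q=\max(p,P)$. Hence
$$w_p=1+sM(P)-\frac2{1+P}\ \text{ on }(-1,P),\qquad w_p=1+sM(p)-\frac{2s}{(1+p)S(p)}\ \text{ on }(P,\kappa).$$
On the second interval $w_{pp}=2sS'/((1+p)S^2)\ge0$. The jumps of $w_p$ at $-1$, $P$ and $\kappa$ are nonnegative, because $M\geq0$, $s\le S(P)$ and $M(\kappa)=0$. So $w$ is convex in $p$.

The inequality $w\le w_1$ holds at $p=-1,0,1$, and $w_1$ is affine in between. Thus $w\in\mathcal W$. The measure $w_{pp}(y,\cdot)$ is carried by $\{-1\}\cup[P,\kappa]$. Also $w\le p+s(1+p)M(p)$ on $[0,\kappa]$, with equality on $[P,\kappa]$. Conjugating in $p$ therefore gives the stated $u$.

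Let $\varphi(y,\cdot)$ be the chord of $p^3$ on $[-1,P]$, and let $\varphi=f$ elsewhere. On $[-1,P]$,
$$p^3-\varphi=(p+1)(p-P)(p-1+P)\ge0.$$
So $\varphi\le f$, and (9) holds. The two parts of $\sigma=\varphi_{pp}$ are
$$\sigma^+=6p\,\mathbf 1_{\{p>P\}}\,dy\,dp,\qquad\sigma^-=(1+P)(1-2P)\,dy\,\delta_P(dp).$$

We now sweep $\sigma^+$. For $p\ge\kappa$ we leave the mass in place. For $0<p<\kappa$ and each sign of $y$, the mass is spread uniformly over $0<s<S(p)$, where $w(\cdot,p)$ is affine. We sweep it to the two endpoints, each of which receives $3pS(p)\,dp$. This does not change the integral of $w$.

By (16), the mass arriving on the curve $s=S(p)$ is exactly the restriction of $\sigma^-$ to $\{p>0\}$. So $(\rho-\sigma^-)^+$ is carried by $\{s=0\}\cup\{p\ge\kappa\}$, where $w=w_0$. Likewise $(\rho-\sigma^-)^-$ is carried by $\{p=0,\ s\le S(0)\}$, where $w=w_1$. Thus (11) holds, and $u$ is a solution. □

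On the line $y=0$, this solution has slopes $-1$ and $\kappa$. The unique minimizer of the problem restricted to that line has slopes $-1$ and $\frac12$, by [4, Proposition 5.3] after rescaling. So the coupling between the lines changes the answer.

By Proposition 2.3, the laws of one partial derivative always form a convex set. This fails for two.

**Proposition 5.3.** *In every dimension $N\ge2$ there are $\Omega$ and $\underline u$, with $\overline u=0$, for which the images $\mu_u$ of Lebesgue measure under $(\partial_1u,\partial_2u)$, $u\in\mathcal A$, do not form a convex set.*

*Proof.* Write points as $(x_1,x_2,z)$ and put $r:=1-|z|$, with $r=1$ if $N=2$. Take
$$\underline u:=\max(|x_1|-2r,|x_2|-r),\qquad\Omega:=\{\underline u<0\}.$$
Suppose that $\mu_u$ is carried by $\{0,\pm e_1,\pm e_2\}$. For a.e. $z$, the function $u(\cdot,z)$ is then a maximum of at most five affine functions with these gradients. It is nonpositive and vanishes at the midpoints of the sides of its rectangle. This forces
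$$u(\cdot,z)=\max(\underline u(\cdot,z),-c(z)r),\qquad c(z):=-u(0,0,z)/r\in[0,1].$$
On this section the gradients $e_1$ and $e_2$ occupy areas $r^2(2c-c^2)$ and $r^2(4c-c^2)$. Hence
$$3\mu_u(\{e_1\})-\mu_u(\{e_2\})=2\int r^2c(1-c)\,dz.$$
The left-hand side vanishes for $u=0$ and for $u=\underline u$. If $\mu_u=\frac12(\mu_0+\mu_{\underline u})$, it vanishes for $u$ too, so the continuous function $c$ is identically $0$ or identically $1$. Then $u=0$ or $u=\underline u$, which is impossible since $\mu_0\ne\mu_{\underline u}$. □
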